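\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On the Accuracy Limit of Deterministic Accelerated Optimization\\ with Rounded Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we determine how accurately a deterministic method can minimize a smooth, strongly convex function in high dimension when the oracle is exact but accepts only points of the grid $h\Z^d$. Let $\kappa$ be the condition number and $\delta=h\sqrt d$. For $d\gtrsim\min(N,\kappa)\log\kappa$, every such method with $N$ queries has worst-case distance $\Omega(\delta(\sqrt\kappa+\kappa/\sqrt N))$ to the minimizer, even with unlimited internal precision. An analogous bound holds for floating-point queries with unit roundoff at most $1/\kappa$. Defazio's Bregman form of the accelerated gradient method, with decreasing momentum and only its queries rounded, matches the grid bound up to a constant after the usual initial phase of accelerated convergence. Reaching the accuracy that the grid permits therefore takes $\Omega(\kappa)$ queries. We also separate the six algebraically equivalent forms of the method that Defazio lists. When every update is rounded, with momentum buffers rounded on their own scale, five of them reach distance $O(\kappa^{3/4}\delta)$, while the textbook form can stall at distance $\Omega(\kappa\delta)$.
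\end{abstract}

\section{Introduction}

The accelerated gradient method (AGM) minimizes a smooth, strongly convex function in about $\sqrt\kappa$ steps per digit of accuracy, where gradient descent needs about $\kappa$. \citet{defazio} derives it as a proximal point method whose dual step is taken in the geometry of $f^*$. This produces a particular way of writing the updates, the \emph{Bregman form}, which he relates by changes of variables to six other forms.

In exact arithmetic there is nothing to choose between these forms. On a computer a change of variables also changes which quantities are rounded, and this raises two questions. Does the equivalence survive rounding? If it does not, how much can be gained by finding a better form, or a different method altogether?

One source of error is shared by every form: the point handed to the gradient routine must be representable. We prove a lower bound that uses this restriction and no other. The method may compute with real numbers, remember everything, choose any grid point as its next query, and output any real vector. The oracle's answers are exact. Even so, if $\delta$ is the diameter of a grid cell and the dimension is large enough, a deterministic method with $N$ queries can be kept at distance
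\[
\Omega\left(\delta\sqrt\kappa+\frac{\delta\kappa}{\sqrt N}\right)
\]
from the minimizer. The first term reflects what the grid cannot see. The second is our main result. With an accelerated budget of about $\sqrt\kappa$ queries it is about $\kappa^{3/4}\delta$, and it falls to the level of the first term only after about $\kappa$ queries.

A trade-off of this shape is known for inexact oracles, whose errors are chosen by an adversary \citep{dgn14}. Here it is the method that chooses how to round, and a high-dimensional grid offers exponentially many choices near each target. It could try to cancel earlier errors, or to combine earlier queries in ways that need no rounding. We rule out all deterministic strategies at once, by growing a convex cone that stays far from the lattice whatever the method does.

We then show that the Bregman form matches the lower bound, and we compare the other forms with it. The exponent $3/4$ would be missed by studying the query points on quadratics, where their error is only $O(\sqrt\kappa\,\delta)$. All proofs are in the Appendix.

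\section{Grids and oracles}

Let $\F$ be the class of $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. We assume throughout that $\kappa=L/\mu\ge4$, and write $x^*$ for the minimizer. Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are also absolute.

An oracle is \emph{local} if it gives the same answer at $q$ for any two functions that agree on a neighborhood of $q$. The exact first-order oracle $q\mapsto(f(q),\nabla f(q))$ is local, and it remains so if it also returns every higher derivative that exists at $q$. A \emph{deterministic method} chooses each of its $N$ queries, and finally an output $\hat x\in\R^d$, as an arbitrary function of the earlier answers. It knows $\mu$, $L$, $d$ and the number format.

We consider two formats for the queries. In the \emph{fixed-point} format they lie in $h\Z^d$, and we put
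\[
\delta=h\sqrt d.
\]
Rounding to the nearest grid point moves a vector by at most $\delta/2$. In the \emph{floating-point} format with unit roundoff $u=2^{-t}$, each coordinate has the form $m2^e$ for integers $m$ and $e$ with $|m|<2^t$. We place no limit on the exponent $e$.

\section{Rounded queries limit every deterministic method}

\begin{thm}\label{thm:lower}
Let $N\ge1$ and $d\ge C\min(N,\kappa)\log\kappa$. Consider any deterministic method that makes $N$ queries to a local oracle.
\begin{enumerate}
\item[(a)] If the queries lie in $h\Z^d$, there is an $f\in\F$ with $\|x^*\|\le\kappa\delta$ for which
\[
\|\hat x-x^*\|\ge c\,\delta\left(\sqrt\kappa+\frac{\kappa}{\sqrt N}\right),
\qquad
f(\hat x)-f(x^*)\ge c\,L\delta^2\left(1+\frac\kappa N\right).
\]
\item[(b)] If the queries are floating-point vectors and $\kappa u\le1$, there is an $f\in\F$ with $x^*\ne0$ for which
\[
\frac{\|\hat x-x^*\|}{\|x^*\|}\ge c\,u\left(\sqrt\kappa+\frac{\kappa}{\sqrt N}\right).
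\]
\end{enumerate}
\end{thm}

The grid point nearest to $x^*$ has objective gap at most $L\delta^2/8$. Part (a) shows that, for $d\ge C\kappa\log\kappa$, guaranteeing any constant multiple of this gap takes $\Omega(\kappa)$ queries. With unrestricted queries, the AGM reaches it on the same functions in $O(\sqrt\kappa\log\kappa)$ steps.

\section{Lattice-free cones hide the minimizer}

The classical hard function for nonsmooth optimization is a maximum of linear pieces $\ip{\xi_i}{x}$ with orthonormal $\xi_i$, revealed one per query \citep{ny83}. Once this maximum is smoothed, each piece must be placed a fixed amount below the previous one, or the smoothing exposes it early \citep{gn15}. The offsets accumulate, and after about $\sqrt\kappa$ pieces the later ones no longer affect the minimizer.

We use no offsets. A grid point that moves appreciably along a generic direction $\xi_{k-1}$ must also move in some new direction $e_k$, which is its rounding error. We penalize that movement by taking the next piece to be
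\[
\ell_k(x)=\ip{\xi_k}{x}+|\ip{e_k}{x}|.
\]
The rounding error then lifts the visible pieces above the hidden ones. The absolute value stops the method from reusing $e_k$ with the opposite sign.

This has to work for every grid point, including integer combinations of earlier queries. We express the requirement as a game. Start from $S_0=\{0\}$. In round $k$ an opponent picks a unit vector $e_k\perp S_{k-1}$, and we reply with a unit vector $\xi_k\perp U_k$, where
\[
U_k=S_{k-1}+\R e_k,\qquad S_k=U_k+\R\xi_k.
\]
The points of $S_k$ at which no piece is positive form the convex cone
\[
K_k=\{x\in S_k:\ \ell_i(x)\le0\text{ for all }i\le k\}.
\]

\begin{lem}\label{lem:cone}
Let $1\le N\le\kappa$ and $d\ge CN\log\kappa$. Let $Q$ be the set of points of $h(\Z+\frac12)^d$ with norm at most $\kappa\delta$. There is a strategy for choosing the $\xi_k$ such that, against every opponent,
\[
\dist(q,K_k)\ge\delta/16000\qquad\text{for all }q\in Q\text{ and }k\le N.
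\]
\end{lem}

The margin is a constant fraction of the cell diameter $h\sqrt d$, and it does not shrink with $k$. We can therefore smooth the maximum at a scale proportional to $\delta$ for as many as $\kappa$ rounds.

\section{The Bregman form attains the limit}

We take the Bregman form of \citet{defazio} with constants $\tau=(1-\theta)/\theta$, $\alpha=1-\theta$ and $\eta=\theta L$, where $\theta\in(0,1]$. We add an error to each of its two updates.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Bregman form with rounding errors}
\begin{align}
y^k&=\theta x^{k-1}+(1-\theta)\left(y^{k-1}-\tfrac1Lg^{k-1}\right)+a^k,\nonumber\\
g^k&=\nabla f(y^k),\nonumber\\
x^k&=x^{k-1}-\tfrac1{\theta L}g^k+b^k.\label{eq:bregman}
\end{align}
\end{minipage}}
\medskip

The method starts from $x^0$, $y^0$ and $g^0=\nabla f(y^0)$. Its momentum is $1-\theta$. To match Theorem~\ref{thm:lower}, we begin with $\theta=\kappa^{-1/2}$ and double $\theta$ in stages.

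\begin{thm}\label{thm:upper}
Let $R\ge2\delta$ and $N\ge C\sqrt\kappa\log(R/\delta)$. Run \eqref{eq:bregman} from $x^0=y^0=0$, rounding $y^k$ to the nearest point of $h\Z^d$ and performing all other operations exactly. There is a schedule for $\theta$, using at most $N$ gradients, such that the average $\hat x$ of $y^k-g^k/L$ over its last stage satisfies
\[
f(\hat x)-f(x^*)\le CL\delta^2\left(1+\frac\kappa N\right),
\qquad
\|\hat x-x^*\|\le C\delta\left(\sqrt\kappa+\frac\kappa{\sqrt N}\right)
\]
for every $f\in\F$ with $\|x^*\|\le R$.
\end{thm}

For $R\ge\kappa\delta$, with $N$ and $d$ as in Theorems~\ref{thm:lower} and~\ref{thm:upper}, this determines the best deterministic worst-case error up to a constant, both in distance and in objective value.

\subsection*{Fixed accelerated constants}

We call $\theta$ \emph{accelerated} if $\frac12\le\theta^2\kappa\le4$. Nesterov's choice $\theta=2/(1+\sqrt\kappa)$ is accelerated. So are Defazio's constants $\eta=\sqrt{\mu L}$ and $\tau=\sqrt\kappa$, once $L$ is replaced by the valid smoothness bound $L+\sqrt{\mu L}$. For such $\theta$ both updates may be rounded.

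\begin{thm}\label{thm:fixed}
Run \eqref{eq:bregman} on $f\in\F$ with an accelerated $\theta$.
\begin{enumerate}
\item[(a)] If $\|a^k\|\le\delta_y$ and $\|b^k\|\le\delta_x$ for all $k$, and $x^0=y^0$, then
\[
\|y^k-x^*\|\le C\sqrt\kappa\,e^{-ck/\sqrt\kappa}\|x^0-x^*\|+C\kappa^{3/4}\delta_y+C\kappa^{1/2}\delta_x.
\]
From any starting pair, the last two terms bound $\limsup_k\|y^k-x^*\|$.
\item[(b)] If the errors are bounded as in (a) and $f$ is quadratic, then from any starting pair $\limsup_k\|y^k-x^*\|\le C\kappa^{1/2}(\delta_x+\delta_y)$.
\item[(c)] If $\varepsilon\le c\kappa^{-3/4}$ and the errors satisfy
\[
\|a^k\|,\|b^k\|\le\varepsilon\left(\|x^{k-1}\|+\|y^{k-1}\|+\frac{\|g^{k-1}\|+\|g^k\|}{\theta L}\right),
\]
then from any starting pair $\limsup_k\|y^k-x^*\|\le C\kappa^{3/4}\varepsilon\|x^*\|$.
\end{enumerate}
\end{thm}

The error bound in (c) holds with $\varepsilon=O(u)$ in the standard model of floating-point arithmetic \citep{higham}, if gradients are computed to relative accuracy $O(u)$.

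When $\|x^0-x^*\|\le R$ and $\delta_x=\delta_y=\delta$, part (a) gives error $O(\kappa^{3/4}\delta)$ after $O(\sqrt\kappa\log(R/\delta))$ steps. By Theorem~\ref{thm:lower}, for $R\ge\kappa\delta$ and large $d$, no deterministic method with grid queries and this budget can improve that guarantee by more than a factor $O(\sqrt{\log(R/\delta)})$.

\section{Equivalent forms are not equally accurate}

\begin{table}[t]
\caption{The six forms collected by \citet{defazio}, scaled so that $L=1$. Here $\rho=\kappa^{-1/2}$, $\theta=2\rho/(1+\rho)$, $\beta=1-\theta$, and $g$ is the gradient at the query. The last two columns express the Bregman variables $X=x^k$ and $W=y^k-g^k$ in terms of each form's stored vectors.}
\label{tab:forms}
\medskip
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|c|c|}
\hline
Form & Query & Update & $X$ & $W$\\
\hline\hline
Nesterov I & $y=\frac{x+\rho v}{1+\rho}$ & $x^+=y-g$ & $\frac12(x+v)$ & $x$\\
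 & & $v^+=(1-\rho)v+\rho y-g/\rho$ & & \\
\hline
Nesterov II & $y$ & $x^+=y-g$ & $x+\frac1\theta(y-x)$ & $x$\\
 & & $y^+=x^++\beta(x^+-x)$ & & \\
\hline
Sutskever et al. & $x+\beta p$ & $p^+=\beta p-g$ & $x+\frac\beta\theta p$ & $x$\\
 & & $x^+=x+p^+$ & & \\
\hline
Modern momentum & $x$ & $p^+=\beta p+g$ & $x-\frac{\beta^2}\theta p$ & $x+\beta p$\\
 & & $x^+=x-g-\beta p^+$ & & \\
\hline
Auslender--Teboulle & $\beta x+\theta z$ & $z^+=z-g/\theta$ & $z$ & $x$\\
 & & $x^+=\beta x+\theta z^+$ & & \\
\hline
Lan--Zhou & $y^+=\theta\tilde x+\beta y$ & $\tilde x=x+\beta(x-x^-)$ & $x$ & $y+\theta(x-x^-)$\\
 & & $x^+=x-g/\theta$ & & \\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:forms} lists the forms of \citet{nesterov}, \citet{sutskever}, \citet{at06} and \citet{lan}, together with the one used in deep learning libraries. In a \emph{$\delta$-perturbed run}, each computed point, including the query, receives an arbitrary error of norm at most $\delta$. The gradient is exact at the perturbed query.

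A momentum buffer $p$ receives an error of norm at most $\theta\delta$, in the scaling $L=1$. This models floating point, where a vector is rounded relative to its own size. The table shows that $\beta p=\pm\theta(X-W)$, so the buffer is of the order of $\theta$ times a difference of points.

\begin{thm}\label{thm:forms}
In any $\delta$-perturbed run of a form in Table~\ref{tab:forms} on $f\in\F$, the limit superior of the distance from the query to $x^*$ is at most
\[
C\kappa\,\delta\quad\text{for Nesterov II},
\qquad
C\kappa^{3/4}\delta\quad\text{for each of the other five forms}.
\]
For those five forms it is at most $C\kappa^{1/2}\delta$ on quadratics. The bound for Nesterov II is attained: with rounding to the nearest point of $h\Z^d$, it can remain forever at distance $\kappa\delta/4$ from the minimizer of a quadratic.
\end{thm}

The cause is visible in the $X$ column. Nesterov II is the only form that recovers the primal iterate of the proximal point method by dividing a difference of two rounded points by $\theta$.

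\section{Related Work}

The Bregman form and the equivalences behind Table~\ref{tab:forms} are taken from \citet{defazio}, whose primal-dual formulation builds on \citet{lan}. Sharp worst-case rates in exact arithmetic have since been obtained by \citet{ps26} for Nesterov's method and by \citet{pt26} for a family that contains it. Such rates are shared by all equivalent forms.

The closest work is that of \citet{dgn14}. They introduce a class of inexact oracles, observe that gradients taken at shifted points belong to it, and prove that fast methods for this class must accumulate errors. They also treat the strongly convex case and construct methods that trade speed against accuracy \citep{dgn13a,dgn13b}. The trade-off in Theorem~\ref{thm:upper} is the one their theory predicts, and we do not claim it as a new phenomenon. Their impossibility result uses the fact that subgradients of a nonsmooth function form an inexact oracle. It gives no bound for a method that selects its own grid points and receives exact information about a smooth function, which is the setting of Theorem~\ref{thm:lower}. We know of no earlier lower bound that exhibits the trade-off in this setting.

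Other models restrict a different part of the problem. \citet{pj26} charge for the accuracy of each gradient. In the mixed-integer complexity theory of \citet{basu}, integrality is a constraint on the solution.

Our hard function follows the resisting oracle of \citet{ny83} and the local smoothing of \citet{gn15}. The new ingredients are the terms $|\ip{e_k}{x}|$ and Lemma~\ref{lem:cone}, which we prove by the standard method of conditional expectations. In the upper bounds, the quantity $f(y)-\|\nabla f(y)\|^2/(2L)$ is borrowed from Lyapunov analyses of optimized gradient methods \citep{ppr}. Stages of doubling length are common in stochastic optimization \citep{aybat}.

For linear systems it is well known that equivalent recurrences can differ in attainable accuracy. \citet{gs00} show that three-term recurrences for Krylov solvers can be much less accurate than coupled two-term recurrences, which were analyzed by \citet{greenbaum}. Theorem~\ref{thm:forms} is a counterpart for nonquadratic objectives.

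\section{Conclusion}

For deterministic methods in high dimension, rounding the query point is enough to put speed and accuracy in conflict. The form of the AGM that comes from the proximal point derivation attains the best possible trade-off on a grid, so further reformulation can improve only the constant. We have not tried to optimize our constants, and the one in Theorem~\ref{thm:lower} is small.

The term $\delta\sqrt\kappa$ also applies to randomized methods, since it comes from two functions that no query can distinguish. Our proof of the term $\delta\kappa/\sqrt N$ adapts the function to the method's rounding errors. Whether stochastic rounding can avoid that term remains open.

\newpage
\appendix
\part*{Appendix}

\section{Lower bound theory}

\subsection*{Counting lattice points}

\begin{lem}\label{lem:count}
For $t>0$, a ball of radius $t\delta$ contains at most $(1+14t)^d$ points of any translate of $h\Z^d$.
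\end{lem}

\begin{proof}
Suppose $t\ge1/4$. The cubes of side $h$ centered at these points have disjoint interiors and lie in a ball of radius $(t+\frac12)\delta\le3t\delta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(3t\sqrt{2\pi e})^d\le(14t)^d$ points.

Suppose $t\le1/4$. Subtract one of the points from each of them and divide by $h$. This gives distinct integer vectors $z$ with $\sum_i|z_i|\le\sum_iz_i^2\le4t^2d$. Their number is at most
\[
e^{4td}\Bigl(\sum_{m\in\Z}e^{-|m|/t}\Bigr)^d
=e^{4td}\Bigl(1+\frac2{e^{1/t}-1}\Bigr)^d
\le e^{4td}(1+2t)^d\le e^{6td}.
\]
Finally, $e^{6t}\le1+14t$ on $[0,1/4]$ by convexity, because $e^{3/2}<4.5$.
\end{proof}

\begin{lem}\label{lem:weight}
Let $N$, $d$ and $Q$ be as in Lemma~\ref{lem:cone}, and put $n=d-2N-1$. There is an absolute constant $C_0$ such that every subspace $U$ of dimension at most $2N$ satisfies
\[
\sum_{q\in Q}\bigl(1+14\dist(q,U)/\delta\bigr)^{-n}\le M:=1.003^d\,\kappa^{C_0N}.
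\]
\end{lem}

\begin{proof}
Let $\nu=10^{-4}$. The ball of radius $\kappa\delta$ in $U$ has a $\nu\delta$-net with at most $(3\kappa/\nu)^{2N}$ points. For an integer $0\le i\le\kappa/\nu$, consider the $q\in Q$ with $i\nu\delta\le\dist(q,U)<(i+1)\nu\delta$. Each is within $(i+2)\nu\delta$ of a net point. By Lemma~\ref{lem:count}, they contribute at most
\[
(3\kappa/\nu)^{2N}\,\frac{(1+14(i+2)\nu)^d}{(1+14i\nu)^n}
\le(3\kappa/\nu)^{2N}(1+28\nu)^d(1+14\kappa)^{2N+1}.
\]
Sum over the at most $1+\kappa/\nu$ values of $i$, and use $\kappa\ge4$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:cone}}

For $q\in Q$ define
\[
D_i(q)=\dist(q,U_i),\qquad\sigma_i(q)=\frac{\dist(q,S_i)}{D_i(q)}\in[0,1],
\]
with $\sigma_i(q)=1$ when $D_i(q)=0$. By Pythagoras,
\begin{equation}\label{eq:component}
\ip{\xi_i}{q}^2=\bigl(1-\sigma_i(q)^2\bigr)D_i(q)^2.
\end{equation}

\paragraph{The strategy.}
With $n=d-2N-1$, we control the potential
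\[
\Phi_k=\sum_{j=1}^k\sum_{q\in Q}\bigl(1+14D_j(q)/\delta\bigr)^{-n}\prod_{i=j}^k\sigma_i(q)^{-n},
\qquad\Phi_0=0.
\]
Fix the play up to and including $e_k$. The space $U_k^\perp$ has dimension $m=d-2k+1\ge n+2$. Let $\xi_k$ be uniform on its unit sphere. If $D_k(q)>0$, then $\sigma_k(q)$ is the sine of the angle between $\xi_k$ and the component of $q$ in $U_k^\perp$. This angle has density proportional to $\sin^{m-2}\vartheta$ on $[0,\pi]$, so
\[
\mathbb E\,\sigma_k(q)^{-n}
=\frac{\int_0^\pi\sin^{m-2-n}\vartheta\,d\vartheta}{\int_0^\pi\sin^{m-2}\vartheta\,d\vartheta}
\le\frac{\pi}{\int_0^\pi\sin^{m-2}\vartheta\,|\cos\vartheta|\,d\vartheta}
=\frac{\pi(m-1)}2\le2d.
\]
The bound $2d$ also holds when $D_k(q)=0$. Together with Lemma~\ref{lem:weight}, this gives $\mathbb E\,\Phi_k\le2d(\Phi_{k-1}+M)$. Our strategy is to pick any $\xi_k$ for which $\Phi_k\le2d(\Phi_{k-1}+M)$. By induction, $\Phi_k\le(4d)^kM$.

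We claim that $(4d)^NM\le1.01^n$. Since $4N\le\kappa^2$,
\[
\frac1d\log\bigl((4d)^NM\bigr)\le\log1.003+(C_0+2)\frac{N\log\kappa}d+\frac{\log(d/N)}{d/N}.
\]
On the other side, $\frac1d\log(1.01^n)\ge(1-3N/d)\log1.01$. The claim therefore holds when the constant in $d\ge CN\log\kappa$ is large enough.

Each term of $\Phi_k$ is then at most $1.01^n$. Taking $n$th roots gives
\begin{equation}\label{eq:product}
\prod_{i=j}^k\sigma_i(q)\ge\frac1{1.01\,(1+14D_j(q)/\delta)}
\qquad\text{for all }q\in Q,\ 1\le j\le k\le N.
\end{equation}

\paragraph{The distance to the cone.}
Fix $q\in Q$ and $k\le N$, and let $\gamma=\delta/4000$. If $\dist(q,S_k)>\gamma$ we are done, because $K_k\subset S_k$. Otherwise let $j\le k$ be the smallest index with $\dist(q,S_j)\le\gamma$. We have $j\ge1$, since $\|q\|\ge\delta/2$. Applying \eqref{eq:product} to the single factor $\sigma_j$ gives
\[
D_j=\frac{\dist(q,S_j)}{\sigma_j}\le1.01\gamma\,(1+14D_j/\delta).
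\]
Hence $D_j\le2\gamma$, and so $14D_j/\delta\le0.01$. A second use of \eqref{eq:product} now gives $\prod_{i=j}^k\sigma_i\ge1.01^{-2}$. Therefore
\[
\sum_{i=j}^k(1-\sigma_i^2)\le-2\sum_{i=j}^k\log\sigma_i\le4\log1.01\le\frac1{25}.
\]

Let $P$ be the orthogonal projection onto $S_{j-1}^\perp$, and let $\Pi$ be the one onto the span of $\xi_j,\dots,\xi_k$. By the choice of $j$, $\|Pq\|>\gamma$. Since $D_i\le\|Pq\|$ for $i\ge j$, Equation~\eqref{eq:component} gives $\|\Pi q\|\le\|Pq\|/5$.

Any $x\in K_k$ lies in $S_k$ and has $|\ip{e_i}{x}|\le|\ip{\xi_i}{x}|$ for all $i\le k$. So $\|Px\|\le\sqrt2\,\|\Pi x\|$, and
\[
\|Pq\|\le\|q-x\|+\sqrt2\,\|\Pi x\|\le(1+\sqrt2)\|q-x\|+\frac{\sqrt2}5\|Pq\|.
\]
It follows that $\|q-x\|\ge\|Pq\|/4\ge\delta/16000$.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{Centering.}
In the floating-point case put $h=2u$ and $\delta=h\sqrt d$. Every floating-point number of magnitude at least $1$ is then a multiple of $h$. Let $\mathbf 1$ be the all-ones vector and $s=10^{-5}\delta$. Move the origin to $\frac h2\mathbf1$ in case (a), and to $(2+\frac h2)\mathbf1$ in case (b). In the new coordinates every admissible query $q$ has two properties:
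\begin{enumerate}
\item[(i)] Each coordinate of $q$ has magnitude at least $h/2$.
\item[(ii)] If $\|q\|\le3\kappa s$, then $q$ is within $3s$ of $h(\Z+\frac12)^d$.
\end{enumerate}
Both are immediate in case (a). In case (b), a coordinate outside $h(\Z+\frac12)$ has magnitude greater than $1$, which gives (i). There are at most $\|q\|^2$ such coordinates. Rounding them moves $q$ by at most $\frac h2\|q\|\le3\kappa us\le3s$, which gives (ii).

We will find $f\in\F$ such that, in the new coordinates,
\begin{equation}\label{eq:goal}
\|x^*\|\le\kappa\delta/2,\qquad\|\hat x-x^*\|\ge c\,\delta\max\bigl(\sqrt\kappa,\ \kappa/\sqrt N\bigr).
\end{equation}
This is enough. In case (a), the minimizer has norm at most $\delta/2+\kappa\delta/2\le\kappa\delta$ in the original coordinates, and strong convexity gives the bound on the objective. In case (b) we have $\kappa\delta/2\le\sqrt d$. The original norm of the minimizer then lies between $\sqrt d$ and $4\sqrt d$, so $\delta\ge u\|x^*\|/2$.

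\paragraph{The case $N\le\kappa$.}
For a convex, $\sqrt2$-Lipschitz function $\psi$, define
\[
F[\psi](x)=(L-\mu)\min_p\Bigl\{s\,\psi(p)+\tfrac12\|x-p\|^2\Bigr\}+\frac\mu2\|x\|^2.
\]
We use the standard properties of the Moreau envelope. The minimizing point $p_\psi(x)$ is unique and continuous in $x$. It is characterized by $x-p\in s\,\partial\psi(p)$, so $\|x-p_\psi(x)\|\le\sqrt2s$. The minimum is a convex function of $x$ with $1$-Lipschitz gradient $x-p_\psi(x)$. In particular $F[\psi]\in\F$.

When the method makes its $k$th query $q_k$, choose a unit vector $e_k\perp S_{k-1}$ with $q_k\in S_{k-1}+\R e_k$. Choose $\xi_k$ by Lemma~\ref{lem:cone}. Return the oracle's answer for $F[\psi_k]$, where
\[
\psi_k(x)=\max\bigl\{\|x\|-2\kappa s,\ \ell_1(x),\dots,\ell_k(x)\bigr\}.
\]
After the method outputs $\hat x$, choose orthonormal vectors $\xi_{N+1},\dots,\xi_{2N}$ orthogonal to $S_N$ and to $\hat x$. This is possible because $d\ge3N+1$. Set
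\[
\psi(x)=\max\bigl\{\psi_N(x),\ \ip{\xi_{N+1}}{x},\dots,\ip{\xi_{2N}}{x}\bigr\},\qquad f=F[\psi].
\]

We first show that the answers are consistent with $f$. Let $p_k=p_{\psi_k}(q_k)$. Projecting onto $S_k$ increases neither $\psi_k$ nor the distance to $q_k$, so uniqueness gives $p_k\in S_k$.

Suppose that $\psi_k(p_k)\le0$. Then $p_k\in K_k$ and $\|p_k\|\le2\kappa s$, so $\|q_k\|\le3\kappa s$. By (ii), some $q\in h(\Z+\frac12)^d$ is within $3s$ of $q_k$. Its norm is at most $3\kappa s+3s\le\kappa\delta$, so $q\in Q$. But
\[
\|q-p_k\|\le(3+\sqrt2)s<\delta/16000,
\]
which contradicts Lemma~\ref{lem:cone}. Hence $\psi_k(p_k)>0$.

Every piece added after round $k$ vanishes on $S_k$, so $\psi=\psi_k$ on a neighborhood of $p_k$. For $x$ near $q_k$, the point $p_{\psi_k}(x)$ lies in this neighborhood and therefore also satisfies the optimality condition for $\psi$. Thus $f=F[\psi_k]$ near $q_k$. The oracle is local and the method is deterministic, so on $f$ it makes the same queries and outputs the same $\hat x$.

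It remains to locate the minimizer. Let $\bar\xi=\frac1{2N}\sum_{i=1}^{2N}\xi_i$ and $p^*=-\kappa s\bar\xi$. We have $\psi(x)\ge\ip{\bar\xi}{x}$ for all $x$. At $p^*$, the norm piece is at most $-\kappa s$, and each of the other pieces equals $-\kappa s/(2N)=\ip{\bar\xi}{p^*}$. So $\bar\xi\in\partial\psi(p^*)$. The point $x^*=p^*+s\bar\xi=-(\kappa-1)s\bar\xi$ then satisfies
\[
p_\psi(x^*)=p^*,\qquad\nabla f(x^*)=(L-\mu)s\bar\xi+\mu x^*=0.
\]
Its norm is at most $\kappa s\le\kappa\delta/2$. Projecting $\hat x-x^*$ onto the span of $\xi_{N+1},\dots,\xi_{2N}$ gives
\[
\|\hat x-x^*\|\ge\frac{(\kappa-1)s}{2\sqrt N}.
\]
Since $\kappa/\sqrt N\ge\sqrt\kappa$, this proves \eqref{eq:goal}.

\paragraph{The case $N>\kappa$.}
Let $\chi(a,b)=a\max(0,1-a^2-b^2)^3$. This function is $C^2$ and is supported in the unit disc. Fix an absolute constant $\epsilon\in(0,1]$ with $\epsilon\|\nabla^2\chi\|\le1/64$ everywhere. On $\R^2$ define
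\[
f_\pm(v,w)=\mu v^2+\frac L4w^2\pm\epsilon Lh^2\chi\Bigl(\frac v{\sqrt\kappa\,h},\frac{4w}h\Bigr).
\]
The Hessian of the last term is $\pm\epsilon D(\nabla^2\chi)D$, where $D=\operatorname{diag}(\sqrt\mu,4\sqrt L)$. Therefore
\[
\operatorname{diag}(\mu,L/4)\preceq\nabla^2f_\pm\preceq\operatorname{diag}(3\mu,3L/4),
\]
and both functions are $\mu$-strongly convex and $L$-smooth. They coincide on the open set $|w|>h/4$.

Both are even in $w$, and $f_-(v,w)=f_+(-v,w)$. Also $\partial_vf_\pm(0,0)=\pm\epsilon\mu\sqrt\kappa\,h$. Their minimizers are therefore $(\mp v_0,0)$, with $\epsilon\sqrt\kappa\,h/3\le v_0\le\epsilon\sqrt\kappa\,h$.

Sum $f_+$ over $\lfloor d/2\rfloor\ge d/3$ disjoint pairs of coordinates, adding $\frac\mu2x_d^2$ if $d$ is odd. Do the same with $f_-$. By (i), the two resulting functions agree near every admissible query, so the method gives the same output for both. Their minimizers are opposite vectors, with norm between $\epsilon\sqrt\kappa\,\delta/6$ and $\sqrt\kappa\,\delta\le\kappa\delta/2$. The output is at distance at least $\epsilon\sqrt\kappa\,\delta/6$ from one of them. Since $\sqrt\kappa>\kappa/\sqrt N$, this proves \eqref{eq:goal}.\qed

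\section{Perturbation theory for the Bregman form}

In this section we scale and translate so that $L=1$, $\mu=1/\kappa$, $x^*=0$ and $f(x^*)=0$. For a run of \eqref{eq:bregman}, define
\[
w^k=y^k-g^k,\qquad m^k=\theta(x^k-w^k),\qquad\phi_k=f(y^k)-\tfrac12\|g^k\|^2,
\]
\[
V_k=(2-\theta)\phi_k+\tfrac12\|\theta x^k\|^2+\tfrac12\|m^k\|^2,\qquad E_k=V_k+\tfrac14\|g^k\|^2.
\]
Smoothness and strong convexity give
\begin{equation}\label{eq:basic}
\tfrac\mu2\|w^k\|^2\le f(w^k)\le\phi_k,\qquad\tfrac\mu2\|y^k\|^2\le f(y^k)\le2E_k.
\end{equation}
If $x^0=y^0$, then $m^0=\theta g^0$, and so $E_0\le2f(y^0)+\frac12\|x^0\|^2\le2\|x^0\|^2$.

\begin{lem}\label{lem:energy}
Let $\theta\le1$ satisfy $\theta^2\kappa\ge\frac12$, and put $r=1/(24\theta\kappa)$. Then
\begin{equation}\label{eq:fine}
(1+r)E_k+\tfrac\theta2\phi_k+\tfrac12\|g^k\|^2\le E_{k-1}+2\ip{g^k}{a^k}+2\theta\|a^k\|^2+\frac{\theta^2}r\|b^k\|^2.
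\end{equation}
In particular,
\begin{equation}\label{eq:energy}
(1+r)E_k+\tfrac\theta2\phi_k\le E_{k-1}+4\|a^k\|^2+\frac{\theta^2}r\|b^k\|^2.
\end{equation}
\end{lem}

\begin{proof}
We drop the index $k$ and mark the index $k-1$ with a minus sign. A convex function with $1$-Lipschitz gradient satisfies \citep[Theorem 2.1.5]{nesterov}
\[
f(z)\ge f(y)+\ip{g}{z-y}+\tfrac12\|\nabla f(z)-g\|^2.
\]
Taking $z=y^-$ and $z=0$ gives
\[
\phi+\|g\|^2\le\phi^-+\ip{g}{y-w^-},\qquad\phi+\|g\|^2\le\ip gy.
\]
Add these with weights $2-\theta$ and $\theta$. Since $y-w^-=m^-+a$ and $y-(1-\theta)w^-=\theta x^-+a$, the result is
\[
2\phi+2\|g\|^2\le(2-\theta)\phi^-+\ip g{m^-}+\ip g{\theta x^-}+2\ip ga.
\]
Completing two squares turns this into
\begin{equation}\label{eq:squares}
2\phi+\|g\|^2+\tfrac12\|\theta x^--g\|^2+\tfrac12\|m^--g\|^2\le V^-+2\ip ga.
\end{equation}

The updates give $\theta x^--g=\theta x-\theta b$ and $m=(1-\theta)(m^--g)+\theta(b-a)$. Young's inequality applied to the first identity, and convexity of the squared norm applied to the second, give
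\[
\|\theta x^--g\|^2\ge(1-r)\|\theta x\|^2-\frac{\theta^2}r\|b\|^2,
\qquad
\|m^--g\|^2\ge(1+\theta)\|m\|^2-2\theta\|b-a\|^2.
\]
Substitute these into \eqref{eq:squares}. Writing $H=\phi+\frac12\|m\|^2$ and using $\frac12\|\theta x\|^2\le V$, we obtain
\[
(1-r)V+\theta H+\|g\|^2\le V^-+2\ip ga+2\theta\|a\|^2+\Bigl(2\theta+\frac{\theta^2}{2r}\Bigr)\|b\|^2.
\]

From $\theta x=m+\theta w$ and \eqref{eq:basic} we have $\frac12\|\theta x\|^2\le\|m\|^2+2\theta^2\kappa\phi$. Hence
\[
V\le(2+2\theta^2\kappa)\phi+\tfrac32\|m\|^2\le6\theta^2\kappa H,
\]
so that $\theta H\ge\frac\theta2\phi+2rV$. Also $r\le\theta/12$, so the coefficient of $\|b\|^2$ is at most $\theta^2/r$. Inequality \eqref{eq:fine} follows from $V^-\le E^-$ and $\frac{1+r}4+\frac12\le1$. For \eqref{eq:energy}, use $2\ip ga\le\frac12\|g\|^2+2\|a\|^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Here $b^k=0$ and $\|a^k\|\le\delta/2$. By \eqref{eq:energy}, $j$ steps with a fixed $\theta$ take an energy $E$ to at most $(1+r)^{-j}E+\delta^2/r$. Start with $\theta=\kappa^{-1/2}$. Since $E_0\le2R^2$, an initial phase of $O(\sqrt\kappa\log(R/\delta))$ steps guarantees $E\le4\delta^2/r$.

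A stage consists of $j=\lceil4/r\rceil=\lceil96\theta\kappa\rceil$ steps. After each stage we double $\theta$, stopping if it would exceed $1$ or if the next stage would exceed the budget. Suppose that a stage begins with $E\le4\delta^2/r$. It ends with $E\le2\delta^2/r$, because $(1+r)^j\ge5$. Doubling $\theta$ halves $r$ and multiplies $E$ by at most four. So the next stage also begins with $E\le4\delta^2/r$, for its own value of $r$.

Summing \eqref{eq:energy} over a stage gives
\[
\frac\theta2\sum_k\phi_k\le\frac{4\delta^2}r+j\delta^2\le2j\delta^2.
\]
By convexity and \eqref{eq:basic}, the average $\hat x$ of the $w^k$ over that stage has $f(\hat x)\le4\delta^2/\theta$.

The stages up to and including the one with parameter $\theta$ take $O(\theta\kappa)$ steps in total. If the constant in the assumption on $N$ is large enough, the initial phase and the first stage use at most $N/2$ gradients. The last stage then has $\theta\ge c\min(1,N/\kappa)$. This proves the bound on the objective, and strong convexity gives the bound on the distance.\qed

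\subsection*{Proof of Theorem~\ref{thm:fixed}}

For accelerated $\theta$, both $\theta$ and $r$ are within constant factors of $\kappa^{-1/2}$.

(a) Iterating \eqref{eq:energy} gives
\[
E_k\le(1+r)^{-k}E_0+\frac{4\delta_y^2}r+\frac{\theta^2\delta_x^2}{r^2}.
\]
By \eqref{eq:basic}, $\|y^k\|^2\le4\kappa E_k$, and both claims follow.

(b) In an orthonormal eigenbasis of the Hessian, each coordinate is a run of \eqref{eq:bregman} on a scalar function $\frac\lambda2y^2$ with $\lambda\in[\mu,1]$. Its own energy satisfies $y^2\le4E/\lambda$ and $g^2\le4\lambda E$, by \eqref{eq:basic}. So $2ga\le\frac r2E+8\lambda a^2/r$. We also have $2\theta\le\theta^2/r\le4\lambda/r$. For this coordinate, \eqref{eq:fine} becomes
\[
(1+r/2)E_k\le E_{k-1}+\frac{12\lambda}r\bigl((a^k)^2+(b^k)^2\bigr).
\]
Let $T_k$ be the sum of $E_k/\lambda$ over the coordinates. Then $\limsup_kT_k\le24(\delta_x^2+\delta_y^2)/r^2$ and $\|y^k\|^2\le4T_k$.

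(c) Let $B$ be the norm of the minimizer before translation. Each of $\|x^k\|^2$, $\|y^k\|^2$ and $\|g^k/\theta\|^2$ is at most $8\kappa E_k$, and $\theta^2/r=O(1)$. The hypothesis and \eqref{eq:energy} therefore give
\[
(1+r)E_k\le E_{k-1}+C\varepsilon^2\bigl(B^2+\kappa E_{k-1}+\kappa E_k\bigr).
\]
If $\varepsilon\le c\kappa^{-3/4}$ with $c$ small enough, then $C\varepsilon^2\kappa\le r/4$, and
\[
(1+3r/4)E_k\le(1+r/4)E_{k-1}+C\varepsilon^2B^2.
\]
Thus $\limsup_kE_k\le2C\varepsilon^2B^2/r$. The bound $\|y^k\|^2\le4\kappa E_k$ completes the proof.\qed

\section{Reformulations under rounding}

We prove Theorem~\ref{thm:forms}, keeping the scaling $L=1$.

\subsection*{Exact identities}

For each row of Table~\ref{tab:forms}, for any values of the stored vectors and any vector $g$, the unperturbed query $q$ and update satisfy
\begin{equation}\label{eq:identities}
q=\theta X+\beta W,\qquad W^+=q-g,\qquad X^+=X-g/\theta.
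\end{equation}
The first two follow by substitution. The third is part of the update in the last two rows. For the other rows we use $1+\beta/\theta=1/\theta$ and $1+1/\rho=2/\theta$:
\begin{align*}
\text{Nesterov I:}\quad&2X^+=(1-\rho)v+(1+\rho)y-(1+1/\rho)g=v+x-2g/\theta,\\
\text{Nesterov II:}\quad&X^+=x+(x^+-x)/\theta=x+(y-x-g)/\theta,\\
\text{Sutskever et al.:}\quad&X^+=x+p^+/\theta=x+(\beta p-g)/\theta,\\
\text{Modern momentum:}\quad&X^+=x-g-\beta p^+/\theta=x-(\beta^2p+g)/\theta.
\end{align*}

\subsection*{Propagation of the errors}

Compare one step of a $\delta$-perturbed run with the unperturbed step that uses the same stored vectors and the same vector $g$. Within a step, an error is passed on only with coefficients of magnitude at most $2$. So the query and each new point differ by $O(\delta)$, and a new buffer differs by at most $\theta\delta$.

By the last two columns of the table, $W^+$ differs by $O(\delta)$ in every row. The vector $X^+$ differs by $O(\delta/\theta)$ for Nesterov II and by $O(\delta)$ for the other forms.

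Let $y^k$ be the $k$th computed query, and let $x^k$ be the value of $X$ after that step. By \eqref{eq:identities}, these satisfy \eqref{eq:bregman} for $k\ge2$, with $\delta_y=O(\delta)$ and
\[
\delta_x=O(\sqrt\kappa\,\delta)\quad\text{for Nesterov II},\qquad\delta_x=O(\delta)\quad\text{otherwise}.
\]
Theorem~\ref{thm:fixed}(a) and (b), started from $(x^1,y^1)$, give the upper bounds.

\subsection*{A stalled run}

Let $f(x)=\frac\mu2\|x+\frac{\kappa h}4\mathbf1\|^2$, and start Nesterov II at $x=y=0$. Then $y-g=-\frac h4\mathbf1$, which rounds to $x^+=0$. Consequently $y^+=0$, and the state never changes. Its distance to the minimizer is $\kappa h\sqrt d/4=\kappa\delta/4$.\qed

\end{document}
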